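\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\def\R{\mathbb{R}}
\def\F{\mathcal{F}}
\def\bg{\mathbf{g}}
\def\E{\mathrm{E}}
\def\dd{\,\mathrm{d}}

\title{How Far Can Koopman-based Bounds Be Improved?:\\ A Dichotomy for High-rank Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hashimoto, Sonoda, Ishikawa, and Ikeda bound the Rademacher complexity of regularized invertible networks by $O(\sqrt{m/S})$, where $S$ is the sample size and $m$ collects Koopman operator norms and reciprocal determinants.
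We determine how far this bound can be improved.
For every fixed width at least five and every nonaffine piecewise polynomial activation whose slope has a positive lower bound, we find the worst-case complexity up to constants, jointly in $m$, $S$, and the depth $L$.
Exactly two laws occur, and a gap condition on the Koopman operator of the activation decides between them.
Without a gap, the bound is optimal precisely for $1\lesssim m\lesssim L^2$, and the lower bound extends to smooth activations.
With a gap, as for the Leaky ReLU, it is optimal only up to $m\asymp L\log L$, after which the determinants enter logarithmically.
The lower bounds come from networks that memorize by reversible computation.
\end{abstract}

\section{Introduction}
Norm-based generalization bounds grow with the singular values of the weight matrices \citep{bft17,grs18}.
Koopman-based bounds were introduced to account for networks that generalize although these singular values are large \citep{h24}.
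The $L^2$ version of \citet{h25} contains no weight norm at all.
For a network with $L$ invertible weight matrices, smoothed by a Gaussian of $L^2$ norm $E(c)$, it bounds the Rademacher complexity on $S$ samples by
\begin{align}
O\Big(\sqrt{m/S}\Big),\qquad m=\frac{E(c)^2\,\Vert K_\sigma\Vert^{2(L-1)}}{\prod_{l=1}^L|\det W_l|},\label{eq:old}
\end{align}
where $K_\sigma$ is the Koopman operator of the activation function $\sigma$.
Koopman-based bounds have since been derived for physics-informed networks \citep{hi26} and multitask networks \citep{mbd26}.

These results are upper bounds, and the classical lower bounds do not tell us whether they are sharp.
Networks with $O(L)$ parameters can shatter $\Omega(L^2)$ points \citep{ks97,bmm98,bhlm19}, and narrow networks can memorize separated points \citep{vys22} and balls around them \citep{eys25}.
However, these constructions do not control $m$.
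To match \eqref{eq:old}, a network has to label about $m$ cells of the size of the Gaussian, and all of its layers together may waste only a constant factor of volume.
A constant loss in each layer would make $m$ exponential in $L$.

We find out when such networks exist.
For a fixed width $d\ge5$ and a nonaffine piecewise polynomial $\sigma$ with $\inf\sigma'>0$, the networks for which the quantity in \eqref{eq:old} is at most $m$ have worst-case complexity
\begin{align*}
\Theta\Bigg(\sqrt{\frac{\min\{S,\,m^2,\,m,\,Q\}}{S}}\Bigg),
\end{align*}
where
\begin{align}
Q=\begin{cases}L^2&\text{if $\sigma$ has no gap},\\ Lk\log(eL/k)&\text{if $\sigma$ has a gap},\end{cases}
\qquad k=\min\Big\{L,\ \log\Big(e+\frac{m}{L\log L}\Big)\Big\}.\label{eq:Q}
\end{align}
Here, $\sigma$ has a gap if it attains its smallest slope on a single interval and is uniformly steeper elsewhere.
The Leaky ReLU has a gap, and rounding its corner, however slightly, removes it.
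No logarithmic factor is hidden in $\Theta$.

For the lower bounds, we build shears, or additive coupling layers \citep{dkb15}, from ordinary layers while keeping account of the volume.
The network computes a label by shears, copies it, and then undoes the computation, following \citet{b73}.
The labels are stored by the sinusoid trick \citep[see][]{v95} or by blockwise bit extraction \citep{bhlm19}.
Obtaining identities and squares by zooming in on an activation function is also a known device \citep{ks97,kl20}.
The main new component is a lookup table whose volume loss does not depend on its number of entries.
For the upper bound, we show that a gap turns the determinant constraint into a sparsity constraint on the neurons, and we count sign patterns as in \citet{gj95} and \citet{bhlm19}.
Sparse activation has been studied by \citet{ms23}, \citet{adkm24}, and \citet{l26}, whose bounds involve weight norms.

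Our contributions are the following.
\begin{itemize}[nosep,leftmargin=*]
\item We prove that \eqref{eq:old} is optimal for $1\le m\le\min\{S,L^2\}$ for every smooth nonaffine activation with $\inf\sigma'>0$ (Theorem~\ref{thm:lower}). The same holds for the hyperbolic tangent and the sigmoid on a bounded data space (Proposition~\ref{prop:tanh}).
\item We determine the exact order for piecewise polynomial activations (Theorem~\ref{thm:exact}). For convex ones, including the Leaky ReLU, it is also the exact order for the layerwise class of \citet{h25} (Proposition~\ref{prop:layerwise}).
\end{itemize}

\paragraph{Notations and remarks}
We write $x_+=\max\{x,0\}$, $[x]$ for the integer nearest to $x$, and $e_i$ for the $i$th standard basis vector.
Constants in $\lesssim$, $\gtrsim$, and $\asymp$ depend only on the width $d$, the activation $\sigma$, and the final transformation $v$.
Throughout, $d\ge5$ and $L\ge2$.
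Appendix~\ref{ap:proofs} contains the proofs.

\section{Preliminaries}
\subsection{Koopman operator of an activation function}
\begin{assumption}\label{as:sigma}
The function $\sigma:\R\to\R$ is not affine.
It is either $C^2$, or continuous and piecewise polynomial with finitely many pieces.
Moreover, $a:=\inf\sigma'>0$.
\end{assumption}
This assumption is in force except in Subsection~\ref{sec:tanh}.
We apply $\sigma$ to vectors elementwise.
The Koopman operator $K_\sigma h=h\circ\sigma$ has norm $a^{-d/2}$ on $L^2(\R^d)$.

\begin{definition}[Gap]
The function $\sigma$ has a \emph{gap} if there are an interval $J$ and $\gamma>1$ such that $\sigma'=a$ almost everywhere on $J$ and $\sigma'\ge\gamma a$ almost everywhere outside $J$.
\end{definition}
On $L^2(\R)$, the operator $K_\sigma^*K_\sigma$ is the multiplication by $1/(\sigma'\circ\sigma^{-1})$.
Thus, a gap means that the top of its spectrum is isolated and the top eigenspace is the $L^2$ space of one interval.

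\begin{example}
Let $0<a<1$. The Leaky ReLU $at+(1-a)t_+$ has a gap.
The function $at+(1-a)\log(1+e^t)$ has none, and neither does a convex $C^1$ function obtained by rounding the corner of the Leaky ReLU with a quadratic piece.
The function $at+(1-a)\max\{-1,\min\{t,1\}\}$ has no gap since it has slope $a$ on two intervals.
\end{example}

We call $\sigma$ \emph{curved} if for every $\varepsilon>0$, it is $C^2$ near some $t_0$ with $\sigma''(t_0)\ne0$ and $\sigma'(t_0)<a+\varepsilon$.
A curved function has no gap.

\begin{lemma}\label{lem:types}
If $\sigma$ is $C^2$, then it is curved.
If $\sigma$ is not curved, then it has a breakpoint with one-sided slopes $a$ and $\beta a$ for some $\beta>1$.
In that case, either $\sigma$ has a gap, or it has slope $a$ on two different maximal intervals.
\end{lemma}

\subsection{Rademacher complexity and VC dimension}
For independent uniform signs $\epsilon_1,\dots,\epsilon_S$ and a class $\F$ of real functions, let
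\begin{align*}
R_S(\F)=\sup_{x_1,\dots,x_S}\frac1S\,\E\bigg[\sup_{F\in\F}\sum_{s=1}^S\epsilon_sF(x_s)\bigg].
\end{align*}
We use the inequality $\E|\epsilon_1+\dots+\epsilon_n|\ge\sqrt{n/3}$ and two standard results.
For the first, see \citet[Section 8.3]{v18}, and for the second, see \citet[Lemma 1]{bmm98}.

\begin{lemma}[Dudley]\label{lem:dudley}
If a class $\mathcal A$ of sets has VC dimension at most $V$, where $V\ge1$, then $\E\sup_{A\in\mathcal A}|\sum_{s}\epsilon_s1_A(x_s)|\le C\sqrt{VS}$ for an absolute constant $C$.
\end{lemma}

\begin{lemma}[Warren]\label{lem:warren}
For $M$ polynomials $p_i$ of degree at most $\Delta$ in $n\le M$ real variables, the vector $(1[p_i>0])_{i=1}^M$ takes at most $2(2eM\Delta/n)^n$ values.
\end{lemma}

\section{Problem Setting}
\subsection{Networks with a prescribed Koopman-based bound}
For invertible affine maps $g_l(x)=W_lx+b_l$ of $\R^d$, we define a network and its \emph{cost} by
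\begin{align*}
\Phi_\bg=g_L\circ\sigma\circ g_{L-1}\circ\dots\circ\sigma\circ g_1,\qquad
\Lambda(\bg)=a^{-d(L-1)}\prod_{l=1}^L|\det W_l|^{-1}.
\end{align*}
Fix a nonzero Schwartz function $v\ge0$ on $\R^d$, such as $e^{-\Vert x\Vert^2}$.
Let $p_{c,x}(y)=(c/\pi)^{d/2}e^{-c\Vert y-x\Vert^2}$ and $E(c)=\Vert p_{c,x}\Vert_2=(c/2\pi)^{d/4}$.
We study the regularized networks of \citet[Section 4.1]{h25}:
\begin{align*}
NN_c(\bg,x)=\int_{\R^d}v(\Phi_\bg(y))p_{c,x}(y)\dd y,\qquad
\F_m=\{NN_c(\bg,\cdot)\mid E(c)^2\Lambda(\bg)\le m\}.
\end{align*}
Their argument gives
\begin{align}
R_S(\F_m)\le\Vert v\Vert_2\sqrt{m/S}.\label{eq:koopman}
\end{align}
Our $E(c)$ is the value that their proof yields. For large $c$, it is smaller than the constant they display.
Rescaling the input and $W_1$ shows that $R_S(\F_m)$ does not depend on $c$.

\subsection{Realizable maps}
\begin{definition}\label{def:real}
A continuous map $T$ from an open set $\mathcal U\subseteq\R^d$ to $\R^d$ is \emph{$(N,\lambda)$-realizable} if for every compact $\mathcal K\subset\mathcal U$ and $\varepsilon>0$, some network with $N$ activation layers and cost at most $(1+\varepsilon)\lambda$ is within $\varepsilon$ of $T$ on $\mathcal K$.
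\end{definition}

\begin{lemma}\label{lem:rules}
An invertible affine map with matrix $W$ is $(0,|\det W|^{-1})$-realizable, and the identity is $(1,1)$-realizable.
If $T_i$ is $(N_i,\lambda_i)$-realizable for $i=1,2$, then $T_2\circ T_1$ is $(N_1+N_2,\lambda_1\lambda_2)$-realizable where it is defined.
\end{lemma}
In particular, we may increase $N$, or conjugate $T$ by an invertible affine map, without changing $\lambda$.
By definition, $(N,\lambda)$-realizability also passes to limits that are uniform on compact sets.

\section{Rademacher Complexity Lower Bound}
\subsection{Shears and programs}
We write points as $(x,y,w)\in\R\times\R\times\R^{d-2}$.

\begin{lemma}\label{lem:shears}
The following shears are realizable.
\begin{enumerate}[nosep,label=(\alph*)]
\item If $\sigma$ is curved, then the \emph{quadratic shear} $(x,y\pm x^2,w)$ is $(1,1)$-realizable on $\R^d$.
\item If $\sigma$ is not curved, then for any affine functions $h_0,\dots,h_{N-1}$, the \emph{table} $(x,y+h_{[x]}(w),w)$ is $(4N,\beta^4)$-realizable on $\bigcup_{j=0}^{N-1}\{|x-j|<1/2\}$.
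\item If $\sigma$ has slope $a$ on two different maximal intervals, then for some $\eta_0\in(0,1/2)$, the \emph{binary shear} $(x,y\pm[x],w)$ is $(2,1)$-realizable on $\{|x|<\eta_0\}\cup\{|x-1|<\eta_0\}$.
\end{enumerate}
\end{lemma}
The cost in (b) is independent of $N$ because each input meets the steeper side of the corner only four times.

A \emph{program} is a finite sequence of operations on the first four coordinates, which we call registers.
An operation is either an affine map of $\R^4$, possibly singular, or a shear of Lemma~\ref{lem:shears} that involves only the registers, in any order.
The program is defined on the open set of inputs for which each shear receives a point of its domain.
Its output $P(z)$ is the final value of the first register.
If its shears are $(N_i,\lambda_i)$-realizable, we define its \emph{length} as $2\sum_iN_i$ and its \emph{cost} as $\prod_i\lambda_i^2$.

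\begin{lemma}\label{lem:undo}
For a program of length $N$ and cost $\lambda$, the map $z\mapsto z+P(z)e_5$ is $(N,\lambda)$-realizable.
\end{lemma}

\subsection{Memorizing cells}
The $n_1\times n_2$ \emph{grid} consists of the cells
\begin{align*}
\mathcal C_{j,i}=(j,i,0,\dots,0)+[-1/10,1/10]^d\qquad(0\le j<n_1,\ 0\le i<n_2).
\end{align*}
A program \emph{reads} a labeling $\omega_{j,i}\in\{0,1\}$ with accuracy $\eta$ if it is defined on all the cells and $|P-\omega_{j,i}|\le\eta$ on $\mathcal C_{j,i}$.

\begin{lemma}\label{lem:shatter}
We always have $R_S(\F_m)\gtrsim\min\{m,1\}/\sqrt S$.
Moreover, there is $\eta>0$, depending only on $v$, with the following property.
If $m\ge1$ and every labeling of the $n_1\times n_2$ grid is read with accuracy $\eta$ by a program of length at most $L-1$ and cost at most $\lambda$, then
\begin{align*}
R_S(\F_m)\gtrsim\sqrt{\min\{S,\,m/\lambda,\,n_1n_2\}/S}.
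\end{align*}
\end{lemma}

\begin{lemma}\label{lem:programs}
Fix the accuracy $\eta$ of Lemma~\ref{lem:shatter}.
\begin{enumerate}[nosep,label=(\alph*)]
\item If $\sigma$ has a gap, then for all positive integers $N,k_1,q$, every labeling of the $N\times k_1q$ grid is read by a program of length at most $8N+32k_14^q$ and cost $\beta^{8(k_1+3)}$.
\item If $\sigma$ has no gap, then for all large $N$, every labeling of the $N\times N$ grid is read by a program of length $O(N)$ and cost $O(1)$.
\end{enumerate}
\end{lemma}

These two lemmas give the lower bound.

\begin{theorem}\label{thm:lower}
Let $Q$ be as in \eqref{eq:Q}. For all $m>0$ and $S\ge1$, we have
\begin{align*}
R_S(\F_m)\gtrsim\sqrt{\min\{S,m^2,m,Q\}/S}.
\end{align*}
In particular, \eqref{eq:koopman} is optimal up to a constant for $1\le m\le\min\{S,L\log L\}$.
If $\sigma$ has no gap, for example if it is $C^2$, then it is optimal for $1\le m\le\min\{S,L^2\}$.
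\end{theorem}

\begin{remark}
For $1\le m\le S$, no bound that depends only on $m$ and $S$ can improve on \eqref{eq:koopman} by more than a constant at all depths.
This includes the factor $E(c)$, which diverges as the regularization is removed.
\end{remark}

\section{Exact Order of the Rademacher Complexity}
There are two ranges of $m$ in which \eqref{eq:koopman} can be improved.
For small $m$, the exponent of the determinants can be doubled.

\begin{proposition}\label{prop:small}
We have $R_S(\F_m)\lesssim m/\sqrt S$.
\end{proposition}

For large $m$, we use the gap.
Each neuron whose input leaves $J$ expands the volume by an extra factor $\gamma$, so inputs with many such neurons contribute little to the $L^2$ norm.

\begin{proposition}\label{prop:sparse}
Let $\sigma$ be piecewise polynomial, and let $U=d(L-1)$ be the number of neurons.
If $\sigma$ has a gap, then for every integer $1\le k_1\le U$,
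\begin{align*}
R_S(\F_m)\le C_\sigma\Vert\partial_1\cdots\partial_dv\Vert_1\sqrt{\frac{d^2Lk_1\log(eU/k_1)}{S}}+\Vert v\Vert_2\sqrt{\frac{m\gamma^{-k_1}}{S}},
\end{align*}
where $C_\sigma$ depends only on $\sigma$.
For $k_1=U$, the second term can be omitted, and no gap is needed.
\end{proposition}
The case $k_1=U$ is essentially the parameter-counting bound of \citet{bhlm19}.
The next theorem says that no further improvement is possible.

\begin{theorem}[Dichotomy]\label{thm:exact}
Let $\sigma$ be piecewise polynomial, and let $Q$ be as in \eqref{eq:Q}.
For all $m>0$, $S\ge1$, and $L\ge2$, we have
\begin{align*}
R_S(\F_m)\asymp\sqrt{\min\{S,m^2,m,Q\}/S}.
\end{align*}
\end{theorem}

\begin{table}[h]
\centering
\caption{Order of $S\cdot R_S(\F_m)^2$ for $S\ge L^2$. The bound \eqref{eq:koopman} gives $m$ in every row.}\label{tab}
\medskip
\begin{tabular}{c|c|c}
\hline
Range of $m$&No gap&Gap\\\hline
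$m\le1$&$m^2$&$m^2$\\
$1\le m\le L\log L$&$m$&$m$\\
$L\log L\le m\le L^2$&$m$&$L\log L\cdot\log(e+m/(L\log L))$\\
$L^2\le m\le e^L$&$L^2$&$L\log m\cdot\log(eL/\log m)$\\
$e^L\le m$&$L^2$&$L^2$\\\hline
\end{tabular}
\end{table}

\paragraph{Comparison with existing bounds}
Table~\ref{tab} lists the regimes.
Without a gap, the better of the Koopman-based bound and parameter counting is sharp for every $m\ge1$, and the determinant constraint stops affecting the order at $m\asymp L^2$.
With a gap, both can be far from sharp, and the constraint matters until $m$ is exponential in $L$.

\begin{remark}
The norm $\Vert K_\sigma\Vert$ does not determine the complexity.
The Leaky ReLU and its quadratic rounding have the same Koopman operator norm and can be uniformly as close as we wish.
At $m=L^2$ and $S\ge L^2$, their complexities are of order $\sqrt{L/S}\,\log L$ and $L/\sqrt S$, respectively.
\end{remark}

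\section{Generalization to Other Model Classes}
\subsection{Layerwise determinant constraints}
\citet{h25} state their bound for the class $\mathcal{NN}_c$ defined by $|\det W_l|^{-1/2}\le D$ for each $l$.
It is contained in $\F_m$ for $m=E(c)^2a^{-d(L-1)}D^{2L}$.

\begin{proposition}\label{prop:layerwise}
Assume $\sigma'(t)\to a$ as $t\to-\infty$ or as $t\to\infty$, which holds for every convex $\sigma$.
Then, for all $c,D>0$, Theorems~\ref{thm:lower} and \ref{thm:exact} hold with $\mathcal{NN}_c$ in place of $\F_m$.
\end{proposition}

\subsection{Hyperbolic tangent and sigmoid}\label{sec:tanh}
These functions have bounded Koopman operators on bounded domains \citep[Sections 2.1 and 5.2]{h25}.
Let $\mathcal X_0=[-1,1]^d$.
Let $I$ be a compact interval on which $\sigma$ is $C^2$ and nonaffine, with $a:=\min_I\sigma'>0$.
Define $\F_m^I$ like $\F_m$, but take the integral and the samples in $\mathcal X_0$, and admit only networks whose neurons receive values in $I$ for all inputs in $\mathcal X_0$.

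\begin{proposition}\label{prop:tanh}
There is $c_0$, depending only on $d$, such that $R_S(\F_m^I)\asymp\sqrt{m/S}$ whenever $1\le m\le\min\{S,L^2,c/c_0\}$.
\end{proposition}

\section{Conclusion and Limitation}
We found the exact order of the complexity that the $L^2$ Koopman-based bound estimates for invertible networks with piecewise polynomial activations.
The bound is attained on a window of values of $m$ that ends at $L^2$ or at $L\log L$, depending on a gap of the Koopman operator.

Our constants depend on the width, and we do not treat widths below five or non-square weights.
For smooth activations that are not piecewise polynomial, the order for $m\gg L^2$ remains open.
The lower bounds concern worst-case samples and use ill-conditioned matrices, which a determinant constraint permits.
Bounds that also use condition numbers or the data distribution may be smaller.

\appendix
\section*{Appendix}
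\section{Proofs}\label{ap:proofs}
All limits of maps below are uniform on compact subsets of the stated domain.

\begin{proof}[Proof of Lemma~\ref{lem:types}]
Let $\sigma$ be $C^2$, and take a component of the open set $\{\sigma'<a+\varepsilon\}$.
If $\sigma''$ vanished on it, then $\sigma'$ would be constant on its closure.
The component would then be all of $\R$, and $\sigma$ would be affine.
Hence, $\sigma$ is curved.

Let $\sigma$ be piecewise polynomial and not curved.
On a piece of degree at least two, $\sigma''$ has finitely many zeros, so the infimum of $\sigma'$ on that piece exceeds $a$.
Therefore, $\sigma'=a$ on a nonempty finite union of intervals, and $\sigma'\ge\gamma a$ elsewhere for some $\gamma>1$.
If there is only one maximal interval, $\sigma$ has a gap.
Since $\sigma$ is not affine, some maximal interval has a finite endpoint, which is the required breakpoint.
\end{proof}

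\begin{proof}[Proof of Lemma~\ref{lem:rules}]
The first claim is the definition of the cost.
At a point $t_0$ of differentiability, the elementwise map
\begin{align}
x\mapsto\frac{\sigma(t_0+\delta x)-\sigma(t_0)}{\delta\sigma'(t_0)}\label{eq:zoom}
\end{align}
tends to the identity as $\delta\to0$.
Its cost is $(\sigma'(t_0)/a)^d$, which can be made arbitrarily close to $1$.
For a composition, approximate $T_2$ on a compact neighborhood of $T_1(\mathcal K)$, and then approximate $T_1$ on $\mathcal K$ closely enough.
Merging the two adjacent affine maps gives a network whose cost is the product of the two costs.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:shears}]
Conjugation by $y\mapsto-y$ changes the signs in (a) and (c), so we treat the plus sign.

(a) Take $t_0$ as in the definition of a curved function, and let $\kappa=\sigma''(t_0)/\sigma'(t_0)$. Put
\begin{align*}
\psi(t)=\frac{\sigma(t_0+t)-\sigma(t_0)}{\sigma'(t_0)}=t+\frac\kappa2t^2+o(t^2),\qquad W(x,y,w)=(\delta x,\,-\delta x+\kappa\delta^2y,\,\delta w).
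\end{align*}
The network $W^{-1}\circ\psi\circ W$ has cost $(\sigma'(t_0)/a)^d$.
As $\delta\to0$, its second coordinate satisfies
\begin{align*}
\frac{\psi(\delta x)+\psi(-\delta x+\kappa\delta^2y)}{\kappa\delta^2}\to y+x^2,
\end{align*}
and its other coordinates tend to $x$ and $w$.

(b) Replacing $\sigma$ by $-\sigma(-\,\cdot)$ changes neither the set of networks nor their costs.
Thus, we may assume that a breakpoint $t_0$ has left slope $a$ and right slope $\beta a$.
Apply $x\mapsto(\sigma(t_0+\delta x)-\sigma(t_0))/(a\delta)$ to the first coordinate, and apply \eqref{eq:zoom} at a point of slope $a$ to the others.
Letting $\delta\downarrow0$, we see that $z\mapsto z+(\beta-1)(z_1)_+e_1$ is $(1,1)$-realizable.
By conjugation, so is
\begin{align}
z\mapsto z+\ell(z)_+u\label{eq:gate}
\end{align}
whenever $\ell$ is affine and its linear part takes the value $\beta-1$ at $u$.

\emph{Step 1: moving a half-space.}
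Let $\ell=x-\theta-\mu y$ and $\tau=(\mu,1,0)$, and let $h$ be an affine function of $w$.
Apply \eqref{eq:gate} with $\ell$ and $u=(\beta-1)e_1+\beta\tau/\delta$, and then with $\ell-\delta h$ and $u=(\beta-1)e_1-\tau/\delta$.
For small $\delta$, a point with $\ell<0$ does not move.
At a point with $\ell>0$, the first map multiplies $\ell$ by $\beta$, and the total displacement is
\begin{align*}
\ell\big((\beta-1)e_1+\beta\tau/\delta\big)+(\beta\ell-\delta h)\big((\beta-1)e_1-\tau/\delta\big)=(\beta^2-1)\ell e_1+h\tau-(\beta-1)\delta he_1.
\end{align*}
Hence, the following map is $(2,1)$-realizable on $\{\ell\ne0\}$:
\begin{align*}
\Gamma(z)=z+1[\ell(z)>0]\big((\beta^2-1)\ell(z)e_1+h(w)\tau\big).
\end{align*}

\emph{Step 2: moving the slabs one at a time.}
Let $H$ be large and $\mu_j=-(\beta^2+1)j-(\beta^2-1)/2$.
Let $\Gamma_j$ be the map of Step 1 for
\begin{align*}
\ell_j=x-j+\tfrac12-\mu_jy/H,\qquad h=H+h_j.
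\end{align*}
Apply $\Gamma_{N-1},\dots,\Gamma_0$ in this order to $(j+\xi,y,w)$, where $|\xi|<1/2$.
The following identities hold up to errors $O(1/H)$, uniformly on compact sets.
For $i>j$, we have $\ell_i=\xi+j-i+\frac12<0$, so the point does not move.
Next, $\ell_j=\xi+\frac12>0$, so $\Gamma_j$ sends it to
\begin{align*}
\big(j+\xi+(\beta^2-1)(\xi+\tfrac12)+\mu_j,\ y+H+h_j(w),\ w\big)=\big(\beta^2(\xi-j),\ y+H+h_j(w),\ w\big).
\end{align*}
At this new point, we have for every $i<j$
\begin{align*}
\ell_i=\beta^2(\xi-j)-i+\tfrac12-\mu_i=\beta^2(\xi+i-j+\tfrac12)<0,
\end{align*}
so it does not move again.
Finally, apply $(x,y,w)\mapsto(-x/\beta^2,y-H,w)$, which has cost $\beta^2$.
Letting $H\to\infty$ shows that $(j+\xi,y,w)\mapsto(j-\xi,y+h_j(w),w)$ is $(2N,\beta^2)$-realizable.
Composing it with the same map for $h_0=\dots=h_{N-1}=0$ proves (b).

(c) Take interior points $t_0<t_1$ of the two intervals.
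Then, $\rho:=(\sigma(t_1)-\sigma(t_0))/(a(t_1-t_0))>1$.
For some $\eta_1\in(0,1/2)$, the function
\begin{align*}
x\mapsto\frac{\sigma(t_0+(t_1-t_0)x)-\sigma(t_0)}{a(t_1-t_0)}
\end{align*}
sends $j+\xi$ to $\rho j+\xi$ for $j\in\{0,1\}$ and $|\xi|<\eta_1$.
With \eqref{eq:zoom} at $t_0$ in the other coordinates, it forms a layer of cost $1$.
Conjugating by $(x,y)\mapsto(rx,y+tx/(\rho-1))$, we find that for $r>0$ and $t\in\R$,
\begin{align*}
G_{r,t}:(rj+\xi,y,w)\mapsto(\rho rj+\xi,y+tj,w)\qquad(|\xi|<r\eta_1)
\end{align*}
is $(1,1)$-realizable.
Apply $G_{1,H}$, then the linear shear $x\mapsto x+(\rho^{-1}-\rho)y/H$, and then $G_{1/\rho,1-H}$.
Up to errors $O(1/H)$, the point moves as
\begin{align*}
(j+\xi,y)\mapsto(\rho j+\xi,y+Hj)\mapsto(j/\rho+\xi,y+Hj)\mapsto(j+\xi,y+j).
\end{align*}
This proves (c) with $\eta_0=\eta_1/\rho$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:undo}]
Fix a compact subset $\mathcal K$ of the domain and $\varepsilon>0$.
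Perturb the affine operations slightly so that they become invertible.
The shears are continuous on open domains.
Hence, the resulting composition $T$ is still defined near $\mathcal K$, and its first coordinate satisfies $|T_1-P|\le\varepsilon$ on $\mathcal K$.

Each shear is a bijection of its domain, and its inverse is a shear of the same kind and size.
Thus, $T^{-1}$ is obtained by applying the inverse operations in the reverse order.
Let $Y(z)=z+z_1e_5$.
Since $T$ neither reads nor changes the fifth coordinate,
\begin{align*}
T^{-1}\circ Y\circ T(z)=z+T_1(z)e_5.
\end{align*}
The determinants of the affine operations in $T$ and $T^{-1}$ cancel, and $\det Y=1$.
By Lemma~\ref{lem:rules}, this map is $(N,\lambda)$-realizable.
As $\varepsilon$ is arbitrary, the claim follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:shatter}]
We may take $c=c_0$, where $c_0$ is chosen so that $p_{c_0,0}$ has mass at least $9/10$ on $[-1/10,1/10]^d$.
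Let $v_0=v(y_0)$ be the maximum of $v$.
Choose $r_0>0$ and $M\ge1$ such that
\begin{align*}
v\ge\tfrac34v_0\ \text{ on }\mathcal B_0:=y_0+(-r_0,r_0)^d,\qquad v\le\tfrac14v_0\ \text{ on }\mathcal B_1:=\mathcal B_0+r_0Me_5.
\end{align*}
Set $\eta=1/(2M)$.

For the first claim, define $\alpha>0$ by $2E(c_0)^2\alpha^{-d}=m$.
The map $z\mapsto y_0+\alpha z$ is $(L-1,\alpha^{-d})$-realizable.
Thus, some network admitted in $\F_m$ sends $[-t,t]^d$ into $\mathcal B_0$, where $t=\min\{1,r_0/(2\alpha)\}$.
It satisfies $NN_{c_0}(\bg,0)\gtrsim t^d\gtrsim\min\{m,1\}$.
Sending $b_L$ to infinity makes this value tend to $0$ by dominated convergence.
The sample $x_1=\dots=x_S=0$ now gives $R_S(\F_m)\gtrsim\min\{m,1\}\,\E(\sum_s\epsilon_s)_+/S$, which proves the claim.

For the second claim, let $C_0=2E(c_0)^2r_0^{-d}$ and $t=\min\{S,m/(C_0\lambda),n_1n_2\}$.
If $t<1$, the first claim suffices.
Otherwise, take an $n_1'\times n_2'$ subgrid with $n=n_1'n_2'\in[t/2,t]$ cells: use $\lfloor t\rfloor\times1$ if $t\le n_1$, and $n_1\times\lfloor t/n_1\rfloor$ otherwise.
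Given a labeling $\omega$, multiply the output $P$ of its program by $M$, apply Lemma~\ref{lem:undo}, and compose with
\begin{align*}
z\mapsto y_0+r_0(z_1/n_1',\,z_2/n_2',\,z_3,\dots,z_d).
\end{align*}
The result is $(L-1,\lambda nr_0^{-d})$-realizable.
It sends each cell $\mathcal C_{j,i}$ of the subgrid into the open box $\mathcal B_{\omega_{j,i}}$, since $|z_5+MP(z)-M\omega_{j,i}|\le3/5$ there.
As $C_0\lambda n\le m$, some network admitted in $\F_m$ does the same.
The corresponding function $F$ is at least $0.65v_0$ at the centers of the cells labeled $0$, and at most $0.35v_0$ at the other centers.

Form a sample from the $n$ centers, using each at least $\lfloor S/n\rfloor$ times.
Let $Z_{j,i}$ be the sum of the signs at a center, and choose $\omega_{j,i}=0$ exactly when $Z_{j,i}\ge0$.
Subtracting the constant $v_0/2$ from all functions does not change the complexity. Therefore,
\begin{align*}
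R_S(\F_m)\ge\frac{0.15v_0}{S}\sum_{j,i}\E|Z_{j,i}|\ge\frac{0.15v_0\,n}{S}\sqrt{\frac{\lfloor S/n\rfloor}{3}}\gtrsim\sqrt{\frac tS}.
\end{align*}
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:programs}]
Call the registers $x,y,u,u'$. On the cell $\mathcal C_{j,i}$, we have $[x]=j$ and $[y]=i$.

(a) Write $i=qs+r$ with $0\le s<k_1$ and $0\le r<q$.
Take an integer $B\ge2^{q+2}$ and put
\begin{align*}
w_{j,s}=\sum_{r=0}^{q-1}\omega_{j,qs+r}2^r,\qquad\theta_j=\sum_{s=0}^{k_1-1}w_{j,s}B^{-s}.
\end{align*}
Any number $\sum_{t\ge0}\delta_tB^{-t}$ with digits $\delta_t\in\{0,\dots,2^q-1\}$ is within $(2^q-1)/(B-1)\le1/4$ of $\delta_0$.
The program is as follows.
\begin{enumerate}[nosep]
\item Set $u=u'=0$. Add $\theta_j$ to $u'$ by a table on $x$.
\item Add $B^{s-k_1+1}u'$ to $u$ by a table on $y$. Now $u=\sum_{t\ge0}\delta_tB^{-t}$ with digits as above, and $\delta_{k_1-1}=w_{j,s}$.
\item Repeat $k_1-1$ times: set $u'=0$, add $[u]$ to $u'$ by a table on $u$, and replace $u$ by $B(u-u')$. Each round removes the leading digit, so that $[u]=w_{j,s}$ at the end.
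\item Add $2^qr$ to $u$ by a table on $y$. The integer $[u]=w_{j,s}+2^qr$ determines $w_{j,s}$ and $r$, and hence the bit $\omega_{j,i}$. Set $x=0$, and add this bit to $x$ by a table on $u$.
\end{enumerate}
The output is exactly $\omega_{j,i}$.
There are $k_1+3$ tables, and their total number of entries is
\begin{align*}
N+2k_1q+(k_1-1)2^q+q2^q\le N+4k_14^q.
\end{align*}
Lemma~\ref{lem:shears}(b) gives the stated length and cost.

(b) Suppose first that $\sigma$ is not curved.
By Lemma~\ref{lem:types}, both tables and binary shears are available.
Use the program above with $q=1$, $k_1=N$, and $1/(B-1)<\eta_0$, and carry out Step 3 by binary shears.
Only four tables remain, so the length is $O(N)$ and the cost is $\beta^{32}$.

Now let $\sigma$ be curved. We use only quadratic shears, so the cost is $1$.
Since $4xu=(x+u)^2-(x-u)^2$, two shears and affine operations add $xu$ to $u'$.
By Horner's rule, we can thus evaluate a polynomial of degree $q$ in $x$ or in $y$ with $O(q)$ shears, using $u$ and $u'$ as work registers.

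\emph{Step 1: the cosine.}
Define $\mathrm{Cos}_q(t)$ by evaluating the Taylor polynomial of the cosine of degree $2q$ at $2^{-q}t$ and then applying $u\mapsto2u^2-1$ exactly $q$ times.
This takes $O(q)$ shears and the same work registers.
For $|t|\le2^{q/2}$, the Taylor error is at most $2^{-q^2}$.
Each doubling multiplies an error of at most $1/2$ by at most $5$. Hence, for $q\ge5$,
\begin{align}
|\mathrm{Cos}_q(t)-\cos t|\le5^q2^{-q^2}\le2^{-q^2/2}\qquad(|t|\le2^{q/2}).\label{eq:cos}
\end{align}

\emph{Step 2: rounding.}
For $|\xi|\le1/10$, we have $|\xi-\sin(2\pi\xi)/(2\pi)|\le7|\xi|^3\le\xi^2$.
Let $q=\lceil N^{2/3}\rceil$ and $\varepsilon=2^{-N^{4/3}/2}$, and iterate
\begin{align*}
x\mapsto x-\mathrm{Cos}_q(2\pi x-\pi/2)/(2\pi).
\end{align*}
For large $N$, \eqref{eq:cos} applies for all $x\in[-1,N]$.
The distance $\xi_t$ from $x$ to $j$ after $t$ iterations then satisfies $\xi_{t+1}\le\xi_t^2+\varepsilon$.
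By induction, $2\xi_t\le\max\{5^{-2^t},4\varepsilon\}\le1/5$.
After $\lceil2\log_2N\rceil$ iterations, we have $|x-j|\le2\varepsilon$.
Round $y$ in the same way.
This takes $O(N^{2/3}\log N)=O(N)$ shears.

\emph{Step 3: reading the label.}
Fix an even integer $B\ge2$ with $\pi/(B-1)\le\eta$, and let $\theta_j=\pi\sum_{i=0}^{N-1}\omega_{j,i}B^{-i}\in[0,2\pi]$.
Since $B$ is even, $B^i\theta_j$ is within $\eta$ of $\pi\omega_{j,i}$ modulo $2\pi$.
Let $A_1$ and $A_2$ be the polynomials of degree less than $N$ with $A_1(j)=\theta_j$ and $A_2(i)=B^i$ for $0\le i,j<N$.
The Lagrange basis polynomials and their derivatives are bounded by $N^N$ on $[-1,N]$.
Thus, $A_1(x)A_2(y)$ has Lipschitz constant $e^{O(N\log N)}=o(1/\varepsilon)$ on $[-1,N]^2$, uniformly in $\omega$.

Replace $x$ by $A_1(x)$, $y$ by $A_2(y)$, and then $x$ by $xy$.
Now $x=B^i\theta_j+o(1)$.
Output $(1-\mathrm{Cos}_{q'}(x))/2$, where $q'=O(N)$ satisfies $2^{q'/2}\ge2\pi B^N$.
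By \eqref{eq:cos}, the output is within $\eta/2+o(1)\le\eta$ of $\omega_{j,i}$.
This step also takes $O(N)$ shears.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The function $k\log(eL/k)$ increases on $[1,L]$, so $L\log L\le Q\le L^2$.
If $m\le1$ or $L$ is bounded by a constant, the first claim of Lemma~\ref{lem:shatter} suffices.
Let $m\ge1$, and let $L\ge256$ be large.
If there is no gap, apply Lemmas~\ref{lem:shatter} and \ref{lem:programs}(b) with $N=\lfloor L/C\rfloor$ for a large constant $C$.

If there is a gap, let $\varepsilon_0=\min\{1/256,1/(16\log\beta)\}$, and apply Lemma~\ref{lem:programs}(a) with
\begin{align*}
N=\lfloor L/20\rfloor,\qquad k_1=\max\{1,\lfloor\varepsilon_0k\rfloor\},\qquad q=\lfloor\log_4(L/(64k_1))\rfloor\ge1.
\end{align*}
The length is at most $0.9L\le L-1$.
The number of cells is $Nk_1q\gtrsim Q$, and the cost is $\lambda\le\beta^{32}e^{k/2}$.
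If $m\le L\log L$, then $e^k\le4$, and so $m/\lambda\gtrsim m$.
Otherwise, $e^k\le4m/(L\log L)$, and so $m/\lambda\gtrsim e^{k/2}L\log L\gtrsim Q$.
In both cases, Lemma~\ref{lem:shatter} gives the result.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:small}]
The map $\Phi_\bg$ is a locally bi-Lipschitz bijection.
For almost every $y$, its Jacobian determinant satisfies
\begin{align}
|\det\Phi_\bg'(y)|=\frac1{\Lambda(\bg)}\prod_{\nu}\frac{\sigma'(z_\nu(y))}{a}\ge\frac1{\Lambda(\bg)},\label{eq:jac}
\end{align}
where $z_\nu(y)$ is the input of the neuron $\nu$.
Hence, $\Vert v\circ\Phi_\bg\Vert_1\le\Lambda(\bg)\Vert v\Vert_1$, and
\begin{align*}
\sum_s\epsilon_sNN_c(\bg,x_s)\le2^{d/2}m\Vert v\Vert_1\sup_y\Big|\sum_s\epsilon_se^{-c\Vert y-x_s\Vert^2}\Big|.
\end{align*}
The function $x\mapsto e^{-c\Vert y-x\Vert^2}$ is an average of indicators of balls, and balls have VC dimension $d+1$.
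Lemma~\ref{lem:dudley} completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sparse}]
Choose $p\ge2$ and a partition of $\R$ into at most $p$ left-open, right-closed intervals (the outer ones unbounded) on which $\sigma$ is a polynomial of degree at most $p$.
If there is a gap, we arrange that $J$ is one of these pieces.
Otherwise, $k_1=U$, and we let $J$ be any piece.
Let $n_\bg(y)$ be the number of neurons $\nu$ with $z_\nu(y)\notin J$.
Split $v\circ\Phi_\bg=f_1+f_2$, where $f_1=(v\circ\Phi_\bg)1[n_\bg\le k_1]$.

If $k_1=U$, then $f_2=0$.
Otherwise, \eqref{eq:jac} gives $|\det\Phi_\bg'|\ge\gamma^{k_1}/\Lambda(\bg)$ almost everywhere on $\{n_\bg>k_1\}$.
Thus, $\Vert f_2\Vert_2^2\le\gamma^{-k_1}\Lambda(\bg)\Vert v\Vert_2^2$.
The Cauchy--Schwarz inequality and $\E\Vert\sum_s\epsilon_sp_{c,x_s}\Vert_2\le E(c)\sqrt S$ yield the second term of the bound.

For $f_1$, let $A_{\bg,t}=\{y\mid n_\bg(y)\le k_1,\ \Phi_\bg(y)>t\}$, where the last inequality is coordinatewise. We have
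\begin{align*}
\int f_1(y)p_{c,x}(y)\dd y=\iint1_{A_{\bg,t}}(x+z)\,\partial_1\cdots\partial_dv(t)\,p_{c,0}(z)\dd t\dd z.
\end{align*}
Apply Lemma~\ref{lem:dudley} to the sample $(x_s+z)_s$ for each $z$.
The contribution of $f_1$ is at most $C\Vert\partial_1\cdots\partial_dv\Vert_1\sqrt{V/S}$, where $V$ bounds the VC dimension of the sets $A_{\bg,t}$.

It remains to bound $V$. Absorbing $t$ into $b_L$, we have $n_0=Ld(d+1)$ parameters.
A \emph{pattern} assigns a piece to each neuron, with at most $k_1$ neurons receiving a piece other than $J$.
There are at most $(epU/k_1)^{k_1}$ patterns.
Fix a pattern and an input $y$, and evaluate the network formally, using the assigned polynomial at each neuron.
At most $k_1$ layers use a nonaffine polynomial.
Thus, all formal neuron inputs and network outputs are polynomials in the parameters of degree at most $Lp^{k_1}$.

By induction over the layers, $y\in A_{\bg,0}$ if and only if, for some pattern, all formal neuron inputs lie in their assigned pieces and all formal outputs are positive.
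Membership of $y$ is therefore decided by the signs of at most $(pU+d)(epU/k_1)^{k_1}$ such polynomials.
If $n\ge n_0$ points are shattered, Lemma~\ref{lem:warren} gives
\begin{align*}
2^n\le2(Xn/n_0)^{n_0},\qquad X=2eL(pU+d)(ep^2U/k_1)^{k_1}.
\end{align*}
This implies $n=O(n_0\log X)$.
Since $L,d\le U+1$ and $\log(eU)\le k_1\log(eU/k_1)$, we can take $V=C_pd^2Lk_1\log(eU/k_1)$ with $C_p$ depending only on $p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
The lower bound is Theorem~\ref{thm:lower}.
The upper bounds with $S$, $m^2$, and $m$ follow from $|NN_c|\le\Vert v\Vert_\infty$, Proposition~\ref{prop:small}, and \eqref{eq:koopman}.
Proposition~\ref{prop:sparse} with $k_1=U$ gives $R_S(\F_m)\lesssim L/\sqrt S$.
This settles the case without a gap, and the case $k=L$.

Assume a gap and $k<L$.
Decrease $\gamma$ so that $\gamma\le e$, and let $k_1=\lceil k/\log\gamma\rceil$, so that $k\le k_1\lesssim k$.
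If $k_1\ge U$, then $Q\gtrsim L^2$, and we are done.
Otherwise, $Lk_1\log(eU/k_1)\lesssim Q$ and $m\gamma^{-k_1}\le me^{-k}\le L\log L\le Q$.
Proposition~\ref{prop:sparse} gives $R_S(\F_m)\lesssim\sqrt{Q/S}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:layerwise}]
Only the lower bound needs a proof.
Every layer that we used is one of the one-layer networks in the proofs of Lemmas~\ref{lem:rules} and \ref{lem:shears}.
In each of them, the $d$th neuron only passes on the last coordinate through \eqref{eq:zoom}.
A linear neuron $x\mapsto ax$ does this exactly, with cost factor $1$.
Thus, the lower bound holds, for every $c$, for the modified networks in which the $d$th neuron of each layer is $x\mapsto ax$ and $\prod_l|\det W_l|\ge D^{-2L}$.

In a modified network, we may multiply the last row of $(W_l,b_l)$ by any $\delta_l>0$ and divide the last column of $W_{l+1}$ by $\delta_l$.
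This changes neither the function nor the product of the determinants.
Choosing $\delta_1,\dots,\delta_{L-1}$ in turn, we make all $|\det W_l|$ equal, and hence at least $D^{-2}$.

Now replace each linear neuron by $x\mapsto\sigma(t+x)-\sigma(t)$, which gives an ordinary network with the same weight matrices.
As $t$ tends to the end of $\R$ at which $\sigma'\to a$, this function tends to $ax$ uniformly on compact sets.
By dominated convergence, each regularized modified network is a pointwise limit of members of $\mathcal{NN}_c$.
Adding pointwise limits to a class does not change its Rademacher complexity.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tanh}]
An admitted network is injective on $\mathcal X_0$ and satisfies \eqref{eq:jac} there.
Thus, $\Vert v\circ\Phi_\bg\Vert_{L^2(\mathcal X_0)}^2\le\Lambda(\bg)\Vert v\Vert_2^2$, and the Cauchy--Schwarz inequality gives the upper bound.

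As in Lemma~\ref{lem:types}, there are interior points $t_0$ of $I$ with $\sigma''(t_0)\ne0$ and $\sigma'(t_0)$ arbitrarily close to $a$.
In the layers realizing the identity and the quadratic shear at $t_0$, all neuron inputs tend to $t_0$ on compact sets.
Hence, Lemmas~\ref{lem:rules}, \ref{lem:shears}(a), and \ref{lem:undo} remain true if Definition~\ref{def:real} also requires all neuron inputs on $\mathcal K$ to lie in $I$.
Programs made of quadratic shears are defined everywhere, so $\mathcal K$ may be any cube.

Rescale the input so that $c$ becomes the constant $c_0$ in the proof of Lemma~\ref{lem:shatter}.
The data space becomes a cube $\mathcal K\supseteq[-\sqrt m,\sqrt m]^d$.
For large $m$, take $N=\lfloor\sqrt m/C\rfloor$ with a large constant $C$.
The $N\times N$ grid lies in $\mathcal K$, and the programs for curved activations in Lemma~\ref{lem:programs}(b) have length at most $L-1$ and cost $1$.
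The estimates in the proof of Lemma~\ref{lem:shatter} are unaffected by restricting the integral to $\mathcal K$, and they give $R_S(\F_m^I)\gtrsim\sqrt{m/S}$.
For bounded $m$, the first part of that proof gives the same conclusion.
\end{proof}

\end{document}
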